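\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\one}{\mathbf{1}}

\title{Market impact and the lifetime of excess volatility in large games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider $N$ agents who repeatedly choose from a fixed finite set of actions, with payoffs that depend smoothly on the distribution of choices. Agents sample their actions from a logit rule with constant learning rates and undiscounted scores, which they correct for a fraction $\eta$ of their own market impact. Fast price takers ($\eta=0$) are known to generate cycles and chaos. We prove an upper bound, valid in every such game, on the expected randomization of the agents weighted by their impact. Suppose that crowding strictly lowers the relative payoff of an action, and that $\eta>0$. The bound then implies, for any fixed learning rates, that the expected fraction of agents who change action vanishes as $N\to\infty$, on average over any period much longer than $N\log N$ rounds. From bounded priors the average regret vanishes too, and in congestion games with positive cost slopes the loads approach the Wardrop equilibrium in time-averaged mean square. The bound is attained, with its constant, in the Minority Game without information: from zero priors and above the critical learning rate, volatility of order $N^2$ has an explicit sharp lifetime of order $N\log N$.
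\end{abstract}

\section{Introduction}

The El Farol problem (Arthur, 1994) and the Minority Game (MG) (Challet and Zhang, 1997) describe adaptive agents who gain by avoiding the crowd. Such agents easily get the average attendance right. The size of the fluctuations around that average, which measures the resources wasted, depends much more delicately on how they learn.

Marsili and Challet (2000), building on Cavagna et al.\ (1999) and Marsili, Challet and Zecchina (2000), traced excess volatility in the MG to two causes. One is price taking: agents evaluate the actions they did not take as if these would have left the price unchanged. The other is a high learning rate $\Gamma$. In the game without information, price takers with $\Gamma>2$ fall into a cycle of period two, and the volatility is of order $N^2$. On the other hand, in a continuum time approximation, agents who account for any positive fraction $\eta$ of their impact settle on fixed actions. That approximation fails in the oscillating regime. So it does not tell which effect prevails when both are present, though their simulations favor market impact. They ended by asking how far their conclusions reach beyond toy markets.

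The instability has since been found well beyond the MG. Exponential learning with a large constant rate produces cycles and chaos in congestion games (Palaiopanos et al., 2017; Chotibut et al., 2020), even in heterogeneous populations (Bielawski et al., 2025). This has cast doubt on equilibrium predictions for large populations (Piliouras et al., 2026). Those results concern deterministic dynamics, with a continuum of agents or with expected payoffs.

When agents sample their actions, convergence in congestion games is known for small or decreasing learning rates (Kleinberg et al., 2009; H\'eliou et al., 2017). Sorting into fixed actions in market entry games was established by Duffy and Hopkins (2005) for rules with decreasing steps, and its time scale was estimated by Perepelitsa (2015). For arbitrary constant rates, d'Andrea et al.\ (2024) prove convergence in strong coordination games and describe the general problem as essentially open.

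Here we show that market impact prevails, and we find how long it takes to do so. We work with smooth anonymous games in which the number of actions and the range of learning rates are fixed while $N$ grows. There are three results.
\begin{enumerate}
\item \emph{Randomization has a budget} (Theorem~\ref{budget}). Weight the randomness of each agent's choice by the impact which that agent perceives. Over a window of between $N$ and $N^{1+\gamma}$ rounds, where $\gamma>0$ depends on the number of actions, its expected total is at most of order $N\log N$ per agent. No potential or monotonicity is assumed, and payoffs may depend on the past in any way.
\item \emph{Under congestion, turbulence is transient} (Theorem~\ref{transient}). Suppose that crowding strictly lowers relative payoffs and that all agents have $\eta_i\ge\eta>0$. Then switching vanishes on average over $T\gg N\log N$ rounds. With bounded priors so does regret, and so does the mean square distance from equilibrium in congestion games. This includes games whose continuum dynamics is chaotic.
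\item \emph{The budget is sharp} (Theorem~\ref{cutoff}). In the MG without information, with zero priors and $\Gamma>2$, the oscillation of amplitude $m_*N$ has lifetime $(1+o(1))\,N\log N/[2\eta\Gamma(1-m_*^2)]$.
\end{enumerate}

The mechanism is that accounting for impact reinforces the action just played, so that an undecided agent is unstable. The difficulty is that prices respond to the agents in every round, possibly chaotically, and feedback can stabilize an unstable system. We show that a signal common to all agents cannot stabilize more than a vanishing fraction of them.

We first define the game and the learning dynamics, and state and prove the budget. We then apply it to congestion games and to the MG, and finish with the limits of the results.

\section{The model}

Let $\cA$ be a set of $d\ge2$ actions and let $(e_a)_{a\in\cA}$ be the standard basis of $\R^{\cA}$. In round $t=0,1,\dots$ each of $N\ge2$ agents takes an action $a_i(t)$ from a nonempty set $\cA_i\subseteq\cA$. The state of the market is
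\[
x(t)=\frac1N\sum_{i=1}^N e_{a_i(t)},
\]
and action $a$ pays $u^t_a(x(t))$. We write $\cF_t$ for all that is known before the agents act in round $t$, and $\E_t$ for expectation given $\cF_t$.

The function $u^t$ is $\cF_t$-measurable. It may therefore depend on public information, on the history of play, or on the choices of a manipulator. We assume that it is $C^2$, and that its components and their first and second partial derivatives are bounded on the simplex by a constant $K\ge1$. Unless stated otherwise, positive constants $C,c$ and those implicit in $O(\cdot)$ depend only on $d$ and $K$. Norms are Euclidean.

The effect of crowding is measured by
\begin{equation}
\kappa^t_{ab}(x)=-(\partial_a-\partial_b)(u^t_a-u^t_b)(x).
\end{equation}
This is the rate at which the advantage of $a$ over $b$ falls when agents move from $b$ to $a$. It is symmetric in $a,b$, and $\sum_{a<b}$ will denote a sum over unordered pairs. Three examples should be kept in mind.

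In the \emph{MG without information}, $\cA_i=\cA=\{\pm1\}$ and action $a$ pays $-aA(t)/N$, where $A(t)=\sum_ia_i(t)$. Thus $u_a(x)=1-2x_a$ and $\kappa_{+-}=4$.

In a \emph{congestion game} the actions are distinct sets of resources. The load of resource $r$ is $\lambda_r(x)=\sum_{a\ni r}x_a$, and $u_a(x)=-\sum_{r\in a}c_r(\lambda_r(x))$. Then $\kappa_{ab}$ is the sum of $c_r'(\lambda_r(x))$ over the resources which belong to exactly one of $a,b$. The first example is the case of two resources with $c_r(\lambda)=2\lambda-1$.

In the \emph{MG with information} $\mu(t)\in\{1,\dots,P\}$, with $P$ fixed, an action is a table $a\in\{\pm1\}^P$ and $u^t_a(x)=-a^{\mu(t)}\sum_bb^{\mu(t)}x_b$. Here $\kappa^t_{ab}=(a^{\mu(t)}-b^{\mu(t)})^2$.

\section{Adaptive agents}

Agent $i$ has scores $U_i(t)\in\R^{\cA}$, whose initial values are the priors. The agent also has a learning rate $\Gamma_i\in[1/K,K]$ and an impact parameter $\eta_i\in[0,1]$. Given $\cF_t$, the actions are independent, and $a_i(t)$ has law $\pi_i(t)=p_i(U_i(t))$, where
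\begin{equation}
p_{i,a}(U)=\frac{e^{\Gamma_iU_a}}{\sum_{b\in\cA_i}e^{\Gamma_iU_b}}\quad(a\in\cA_i),\qquad p_{i,a}(U)=0\quad(a\notin\cA_i).
\end{equation}
Scores are updated by
\begin{equation}\label{learn}
U_{i,b}(t+1)=U_{i,b}(t)+u^t_b\Big(x(t)+\frac{\eta_i}{N}\,(e_b-e_{a_i(t)})\Big).
\end{equation}
An agent with $\eta_i=0$ is a price taker. One with $\eta_i=1$ credits each action with what it would really have paid, which is the usual exponential weights algorithm.\footnote{In the MG without information, $\Delta_i=(U_{i,+}-U_{i,-})/2$ changes by $-[A(t)-\eta_ia_i(t)]/N$ and $\E_ta_i(t)=\tanh(\Gamma_i\Delta_i)$. This is the dynamics of Marsili and Challet (2000). In general, the scores of actions outside $\cA_i$ are kept only to simplify notation.}

We split the scores into a common part and a private part:
\[
U_i(t)=w(t)+z_i(t),\qquad w(t)=\sum_{s<t}u^s(x(s)).
\]
Put $G_{ba}=(\partial_b-\partial_a)u_b^t$, and let $M(t)$ be the matrix with entries $M_{ba}(t)=\E_tG_{ba}(x(t))$.

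\begin{lemma}\label{split}
We have $|w(t+1)-w(t)|\le C$, $|M(t)|\le C$, and
\[
z_i(t+1)=z_i(t)+\frac{\eta_i}{N}M(t)e_{a_i(t)}+\epsilon_i(t),
\]
where $|\epsilon_i(t)|\le C/N$, $|\E_t\epsilon_i(t)|\le C/N^2$ and $\E_t|\epsilon_i(t)|^2\le C/N^3$.
\end{lemma}

\begin{proof}
The first two bounds are immediate. By Taylor's formula, with $a=a_i(t)$,
\[
\epsilon_{i,b}(t)=\frac{\eta_i}N\,[G_{ba}(x(t))-M_{ba}(t)]+O(N^{-2}).
\]
Obtain $x'$ from $x(t)$ by replacing $a_i(t)$ with an independent copy. Given $\cF_t$, the vector $x'$ has the law of $x(t)$ and is independent of $a_i(t)$. So the bracket would have mean zero with $x'$ in place of $x(t)$. The bounds follow because $G$ is Lipschitz, $|x'-x(t)|\le2/N$ and $\E_t|x(t)-\E_tx(t)|^2\le1/N$.
\end{proof}

\subsection{Price takers and the continuum limit}

The private parts move slowly, and at first they do not affect the market.

\begin{proposition}\label{early}
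Let $u^t=u$, and let all agents have the same $\cA_i$, $\Gamma_i=\Gamma$, $\eta_i=\eta$ and priors. With probability tending to one as $N\to\infty$, for all $t\le cN\log N$,
\begin{equation}\label{mwu}
x_a(t+1)=\frac{x_a(t)\,e^{\Gamma u_a(x(t))}}{\sum_bx_b(t)\,e^{\Gamma u_b(x(t))}}+O(N^{-2/5}).
\end{equation}
If $\eta=0$, this holds for all $t\le\exp(N^{1/6})$.
\end{proposition}

\begin{proof}
The increments of $z_i-z_j$ are $O(1/N)$, with conditional mean $O(|z_i-z_j|/N+N^{-2})$. By Azuma's inequality and a union bound, with probability tending to one all their martingale parts stay below $N^{-1/2}\log^2N$ up to time $N\log N$. Gronwall's inequality then gives $|z_i-z_j|\le CN^{-1/2}e^{Ct/N}\log^2N$, which is $O(N^{-2/5})$ if $c$ is small. If $\eta=0$, then $z_i=z_j$ at all times.

By Hoeffding's inequality, $|x(t)-\E_tx(t)|\le N^{-2/5}$ except with probability $C\exp(-cN^{1/5})$ per round. Hence $\pi_i(t)=x(t)+O(N^{-2/5})$ throughout, and (\ref{mwu}) follows from (\ref{learn}).
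\end{proof}

The map in (\ref{mwu}) is the one studied by Chotibut et al.\ (2020). For large $\Gamma$ it is chaotic already on two resources with unequal linear costs.

\subsection{Agents who account for their impact}

The central quantity is the randomization of the agents, weighted by the impact they perceive:
\begin{equation}
\cD(t)=\frac1N\sum_{i=1}^N\eta_i\Gamma_i\sum_{a<b}\pi_{i,a}(t)\,\pi_{i,b}(t)\,\kappa^t_{ab}(x(t)).
\end{equation}
In both versions of the MG, with common $\eta$ and $\Gamma$, it equals $\eta\Gamma/N$ times the variance of the total bid given $\cF_t$. That variance is the volatility $\sigma^2-H$ of Marsili and Challet (2000). Set
\[
\nu_i=|\cA_i|-1,\qquad \nu=\frac1N\sum_i\nu_i,\qquad \gamma=\frac1{32d^2}.
\]

\begin{theorem}\label{budget}
For all priors, all $t_0\ge0$ and all integers $T$ with $N\le T\le N^{1+\gamma}$,
\begin{equation}\label{main}
\sum_{t=t_0}^{t_0+T-1}\E_{t_0}\cD(t)\;\le\;\frac\nu2\,N\log N+CN\log\frac{2T}N .
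\end{equation}
\end{theorem}

The constant has a simple reading. On average over agents, the logarithm of volume in the space of private scores grows by $\cD(t)/N$ per round. Sampling noise spreads these scores over a distance of about $N^{-1/2}$, and they cannot travel farther than $O(T/N)$. So in each of its $\nu_i$ directions an agent has room to expand by a factor of about $N^{1/2}$.

The proof uses only the conclusions of Lemma~\ref{split}. It applies equally if $w(t)$ and $M(t)$ are chosen, within those bounds, by an adversary who sees all the scores.

\section{Proof of the budget}

We first treat one agent facing a signal fixed in advance. A union bound over all signals would be too costly, since the market can produce fresh information in every round. We therefore build a coarse copy of the market, which moves the private scores in almost the same way and can be described with $o(N)$ bits.\footnote{Volume arguments for deterministic learning in games appear in Cheung and Piliouras (2019). The idea that stabilization requires a flow of information underlies the data rate theorems of control theory (Nair and Evans, 2004). Our subsampling is a causal, stratified form of Maurey's empirical method (Pisier, 1981), and the reordering of rounds is the reward stack device of bandit theory (Lattimore and Szepesv\'ari, 2020).}

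Condition on $\cF_{t_0}$, shift time so that $t_0=0$, and absorb $w(0)$ into the $z_i(0)$, which are now deterministic. Put
\[
R=N^\gamma,\qquad \ell=\lfloor N^{1/4}\rfloor,
\]
so that $N\le T\le RN$. Divide $\{0,\dots,T-1\}$ into consecutive blocks of length $\ell$, the last possibly shorter. Let $[t]$ be the first round of the block containing $t$.

We call $\xi(t)=(w(t),M(t))$ the \emph{signal}. For a suitable constant $C_0$ and all $t\le T$,
\[
\xi(t)\in\cX=\{(w,M):|w|\le C_0T,\ |M|\le C_0\},\qquad |z_i(t)-z_i(0)|\le C_0R .
\]
For $\xi=(w,M)\in\cX$ and $p=p_i(w+z)$ define
\begin{align*}
V_i(\xi,z)&=\eta_iMp,\\
D_i(\xi,z)&=\operatorname{div}_zV_i(\xi,z)=\eta_i\Gamma_i\sum_{a<b}p_ap_b\,(M_{aa}+M_{bb}-M_{ab}-M_{ba}).
\end{align*}
Both are bounded Lipschitz functions of $(M,p)$, and hence of $(\xi,z)$. Since $G_{aa}=0$ and $-G_{ab}-G_{ba}=\kappa_{ab}^t$,
\begin{equation}\label{Ddiv}
\E_t\cD(t)=\frac1N\sum_iD_i(\xi(t),z_i(t)).
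\end{equation}

\subsection{One agent and a fixed signal}

Pick a reference action $a_i^0\in\cA_i$. Let $\upsilon_i\in\R^{\cA}$ have independent uniform $[0,1]$ coordinates on $\cA_i\setminus\{a_i^0\}$, and zeros elsewhere. The $\upsilon_i$ are independent of each other and of the game. For a sequence of signals $\mathbf s=(\xi_t)_{t<T}$, with $\xi_t=(w_t,M_t)\in\cX$, and a sequence of actions $\mathbf b\in\cA_i^T$, put
\begin{align}
Z_t&=z_i(0)+T^{-1/2}\upsilon_i+\frac{\eta_i}N\sum_{s<t}M_se_{b_s},\label{Z}\\
\Lambda_i(\mathbf s,\mathbf b)&=\prod_{t<T}p_{i,b_t}(w_t+Z_{[t]})\,\exp\{D_i(\xi_t,Z_{[t]})/N\}.\notag
\end{align}
Note that $\Lambda_i$ does not change if the pairs $(\xi_t,b_t)$ are permuted within blocks.

\begin{lemma}\label{single}
For every deterministic $\mathbf s$,
\[
\log\E\sum_{\mathbf b}\Lambda_i(\mathbf s,\mathbf b)\le\frac{\nu_i}2\log N+C\log\frac{2T}N .
\]
\end{lemma}

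\begin{proof}
The case $\nu_i=0$ is trivial. Otherwise, $p_i$, $V_i$ and $D_i$ depend on $z$ only through the $\nu_i$ differences $z_a-z_{a_i^0}$, $a\in\cA_i\setminus\{a_i^0\}$. We project all scores and displacements onto these coordinates. The projected field $V_i$ still has divergence $D_i$, by cyclicity of the trace.

For a block $B$ of length $k\le\ell$ and $\mathbf b\in\cA_i^B$ let
\[
g_{\mathbf b}(Z)=\prod_{t\in B}p_{i,b_t}(w_t+Z),\qquad
\Theta_{\mathbf b}=\frac{\eta_i}N\sum_{t\in B}M_te_{b_t},\qquad
\varphi(Z)=\frac1N\sum_{t\in B}D_i(\xi_t,Z).
\]
Start from the density of $Z_0$, which is bounded by $T^{\nu_i/2}$, and apply for each block in turn the operator
\[
(\mathcal L_Bf)(Z)=\sum_{\mathbf b\in\cA_i^B}\big(f\,g_{\mathbf b}\,e^{\varphi}\big)(Z-\Theta_{\mathbf b}).
\]
The expectation to be bounded is the integral of the resulting function.

The first and second derivatives of $\log g_{\mathbf b}$ are $O(k)$, and $|\Theta_{\mathbf b}|=O(k/N)$. As $k^2\le N$,
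\[
g_{\mathbf b}(Z-\Theta_{\mathbf b})=g_{\mathbf b}(Z)-\Theta_{\mathbf b}\cdot\nabla g_{\mathbf b}(Z)+O(k^4/N^2)\,g_{\mathbf b}(Z).
\]
Now $\sum_{\mathbf b}g_{\mathbf b}=1$, and $\sum_{\mathbf b}g_{\mathbf b}\Theta_{\mathbf b}=N^{-1}\sum_{t\in B}V_i(\xi_t,\cdot)$ has divergence $\varphi$. Therefore
\[
\sum_{\mathbf b}g_{\mathbf b}(Z-\Theta_{\mathbf b})=1-\varphi(Z)+O(k^4/N^2).
\]
Also $\varphi(Z-\Theta_{\mathbf b})=\varphi(Z)+O(k^2/N^2)$. It follows that $\|\mathcal L_Bf\|_\infty\le e^{Ck^4/N^2}\|f\|_\infty$.

The sum of $k^4/N^2$ over the blocks is at most $T\ell^3/N^2\le1$. So the final function is bounded by $CT^{\nu_i/2}$. It is supported in a cube of side $CT/N$. Its integral is thus at most $C\,[N^{1/2}(T/N)^{3/2}]^{\nu_i}$.
\end{proof}

\subsection{A coarse copy of the market}

The set $\cX$ is large, but the population as a whole distinguishes few signals.

\begin{lemma}\label{cells}
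There is a deterministic partition of $\cX$ into $J\le CR^{7d^2}$ cells with the following property. If $(w,M)$ and $(w',M')$ lie in the same cell, and $|z_i-z_i(0)|\le C_0R$ for all $i$, then
\[
|M-M'|+\frac1N\sum_i|p_i(w+z_i)-p_i(w'+z_i)|\le CR^{-4}.
\]
\end{lemma}

\begin{proof}
Let $L=2C_0R+K\log N\le CR$. Let $h_{i,ab}(w)$ be the number $w_b-w_a+z_{i,b}(0)-z_{i,a}(0)$, truncated to $[-L,L]$. With $\delta=z_i-z_i(0)$ and $a\in\cA_i$,
\[
p_{i,a}(w+z_i)=\Big(1+\sum_{b\in\cA_i\setminus\{a\}}e^{\Gamma_i(h_{i,ab}(w)+\delta_b-\delta_a)}\Big)^{-1}+O(1/N).
\]
Indeed, if some term is truncated from above, then both $p_{i,a}$ and the main term are at most $1/N$. If none is, truncation changes the sum by at most $d/N$. The main term is Lipschitz in the $h_{i,ab}$, so
\[
|p_i(w+z_i)-p_i(w'+z_i)|\le C\sum_{a<b}|h_{i,ab}(w)-h_{i,ab}(w')|+C/N .
\]
For fixed $a,b$, every $h_{i,ab}$ is a nondecreasing function of the same variable $w_b-w_a$. The average over $i$ of the absolute differences therefore equals $|\bar h_{ab}(w)-\bar h_{ab}(w')|$, where $\bar h_{ab}=N^{-1}\sum_ih_{i,ab}$.

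Define the cells by the integer parts of $R^4\bar h_{ab}(w)$, $a<b$, and of the entries of $R^4M$. Their number is at most $(CR^5)^{d(d-1)/2}(CR^4)^{d^2}\le CR^{7d^2}$.
\end{proof}

Choose one point in each nonempty intersection of a cell with a cube of a grid of mesh $N^{-2}$. These points form a set $\Xi$ with $\log|\Xi|\le C\log N$. Let $\hat\xi(t)\in\Xi$ be the point in the same cell and cube as $\xi(t)$.

The coarse market is defined as follows.
\begin{itemize}
\item Each cell $j$ stores a signal $\zeta_j(t)\in\Xi$ belonging to that cell. The initial values are arbitrary and deterministic.
\item If $\xi(t)$ lies in cell $j$, the coarse signal is $\tilde\xi(t)=(\tilde w(t),\tilde M(t))=\zeta_j(t)$. After the round, an independent coin $\beta_t\in\{0,1\}$ with mean $R^{-2}$ is tossed. If $\beta_t=1$, cell $j$ replaces its stored signal by $\hat\xi(t)$. No other stored signal changes.
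\item The coarse action $\tilde a_i(t)$ has law $q_i(t)=p_i(\tilde w(t)+z_i(t))$. It is maximally coupled to $a_i(t)$, with independent auxiliary randomness for each agent and round.
\item The coarse score $\tilde z_i(t)$ is given by (\ref{Z}), applied to the coarse signals and actions.
\end{itemize}
The law $q_i(t)$ uses the \emph{true} private score. Because of this, the instability does not amplify the error $z_i-\tilde z_i$.

Let $\cG_t$ be generated by $\cF_t$, the $\upsilon_i$, and the auxiliary randomness of rounds before $t$. All the added variables are independent of the game, so Lemma~\ref{split} also holds given $\cG_t$. Given $\cG_t$, the $\tilde a_i(t)$ are independent with laws $q_i(t)$.

\begin{lemma}\label{track}
Let $F_i$ be either $V_i$ or $D_i$. For $t\le T$,
\begin{equation}\label{avg}
\frac1N\sum_i\E\Big|\sum_{s<t}\big[F_i(\xi(s),z_i(s))-F_i(\tilde\xi(s),z_i(s))\big]\Big|^2\le\frac{CN}R .
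\end{equation}
For $t<T$,
\begin{equation}\label{close}
\frac1N\sum_i\E\,|z_i(t)-\tilde z_i([t])|^2\le\frac CT .
\end{equation}
\end{lemma}

\begin{proof}
Write $H_i(s)$ for the bracket in (\ref{avg}). It is bounded and $\cG_s$-measurable, and Lemma~\ref{cells} gives $N^{-1}\sum_i|H_i(s)|^2\le CR^{-4}$. Let
\[
Y_i(s)=R^2\sum_{j=1}^JF_i(\zeta_j(s),z_i(s)).
\]
Then $|Y_i|\le CR^2J$. Since $z_i$ moves by $O(1/N)$ per round and $|\hat\xi-\xi|=O(N^{-2})$,
\[
Y_i(s+1)-Y_i(s)=R^2\beta_sH_i(s)+O(R^2J/N).
\]
Summing over $s<t$,
\[
\sum_{s<t}H_i(s)=\sum_{s<t}(1-R^2\beta_s)H_i(s)+O(R^3J).
\]
The sum on the right is a martingale. Its second moment, averaged over $i$, is at most $CTR^2R^{-4}\le CN/R$. By the choice of $\gamma$, also $(R^3J)^2\le CN/R$. This proves (\ref{avg}).

Next, let $X_i(s)=\eta_i[M(s)e_{a_i(s)}-\tilde M(s)e_{\tilde a_i(s)}]$. Its mean given $\cG_s$ is $H_i(s)$, with $F_i=V_i$. We have
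\[
z_i(t)-\tilde z_i(t)=-T^{-1/2}\upsilon_i+\sum_{s<t}\epsilon_i(s)+\frac1N\sum_{s<t}H_i(s)+\frac1N\sum_{s<t}[X_i(s)-H_i(s)].
\]
By maximal coupling and Lemma~\ref{cells}, $N^{-1}\sum_i\E|X_i(s)|^2\le CR^{-4}$. Using also Lemma~\ref{split} and (\ref{avg}), the second moments of the four terms, averaged over $i$, are at most constants times
\[
\frac1T,\qquad \frac T{N^3}+\frac{T^2}{N^4},\qquad \frac1{RN},\qquad \frac{T}{R^4N^2}.
\]
Replacing $\tilde z_i(t)$ by $\tilde z_i([t])$ adds $O(\ell^2/N^2)$. All of these are $O(1/T)$, because $T\le RN$.
\end{proof}

\subsection{Counting the coarse signals}

Write $\tilde{\mathbf s}=(\tilde\xi(t))_{t<T}$ and $\tilde{\mathbf a}_i=(\tilde a_i(t))_{t<T}$, and define
\[
Q=\prod_{i}\prod_{t<T}q_{i,\tilde a_i(t)}(t),\qquad W=\frac1Q\prod_i\Lambda_i(\tilde{\mathbf s},\tilde{\mathbf a}_i).
\]
We prove Theorem~\ref{budget} by bounding $\E\log W$ from both sides.

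\medskip\noindent\emph{Lower bound.} Conditioning each term on $\cG_t$ gives
\[
\E\log W=\frac1N\sum_{i,t}\E D_i(\tilde\xi(t),\tilde z_i([t]))-\sum_{i,t}\E\,\mathrm{KL}\big(q_i(t)\,\big\|\,p_i(\tilde w(t)+\tilde z_i([t]))\big).
\]
The relative entropy of two logit laws satisfies $\mathrm{KL}(p_i(U)\|p_i(U'))\le C|U-U'|^2$. By (\ref{close}), the second sum is thus at most $CN$.

In the first sum, replacing $\tilde z_i([t])$ by $z_i(t)$ costs $O(\sqrt T)$, by (\ref{close}). Then replacing $\tilde\xi(t)$ by $\xi(t)$ costs $O(\sqrt N)$, by (\ref{avg}). With (\ref{Ddiv}) we obtain
\begin{equation}\label{lower}
\E\log W\ge\sum_{t<T}\E\cD(t)-CN .
\end{equation}

\medskip\noindent\emph{Upper bound.} Within each block, sort the rounds by the index of their cell, keeping rounds of the same cell in order of time. Let $\mathbf S\in\Xi^T$ be the sorted sequence of coarse signals, and $\mathbf B=(\mathbf B_i)$ the sorted array of coarse actions. Then $\Lambda_i(\tilde{\mathbf s},\tilde{\mathbf a}_i)=\Lambda_i(\mathbf S,\mathbf B_i)$. We claim that, for all fixed $\mathbf s\in\Xi^T$ and $\mathbf b\in\prod_i\cA_i^T$,
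\begin{equation}\label{stack}
\E\big[\,Q^{-1}\one\{\mathbf S=\mathbf s,\ \mathbf B=\mathbf b\}\,\big|\,\cG_0\big]\le1 .
\end{equation}

To see this, suppose that round $t$ is the $k$-th visit of its block to cell $j$. Find the $k$-th entry of $\mathbf s$ in that block which lies in cell $j$. Let $(b_i^*(t))_i$ be the profile of actions that $\mathbf b$ has at this position. If there is no such entry, take any fixed admissible profile. The profile $(b_i^*(t))_i$ is $\cG_t$-measurable, so
\[
\prod_{t<T}\ \prod_i\frac{\one\{\tilde a_i(t)=b_i^*(t)\}}{q_{i,b_i^*(t)}(t)}
\]
is the final value of a martingale which starts at one. On the event in (\ref{stack}) all the indicators equal one, and the product equals $Q^{-1}$. This proves the claim.

Multiply (\ref{stack}) by $\prod_i\Lambda_i(\mathbf s,\mathbf b_i)$, which is $\cG_0$-measurable. Sum over $\mathbf b$ and average over the independent $\upsilon_i$. By Lemma~\ref{single},
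\[
\E\big[W\one\{\mathbf S=\mathbf s\}\big]\le e^{\mathcal B},\qquad \mathcal B=\frac\nu2N\log N+CN\log\frac{2T}N .
\]

Let $n(\mathbf s)$ be the number of maximal constant runs in $\mathbf s$. At most $(T|\Xi|)^n$ sequences have $n$ runs, so $\sum_{\mathbf s}(2T|\Xi|)^{-n(\mathbf s)}\le1$. Hence $\E[W(2T|\Xi|)^{-n(\mathbf S)}]\le e^{\mathcal B}$, and Jensen's inequality gives
\[
\E\log W\le\mathcal B+C\log N\;\E\,n(\mathbf S).
\]
A new run of $\mathbf S$ starts only at a new pair of block and cell, or after a stored signal has been replaced. Therefore
\[
\E\,n(\mathbf S)\le J\lceil T/\ell\rceil+TR^{-2}\le CN/R,
\]
where we used $\gamma(7d^2+2)\le1/4$. Since $\log N\le CR$, we get $\E\log W\le\mathcal B+CN$. Together with (\ref{lower}), this proves Theorem~\ref{budget}. \qed

\section{Games with congestion}

We now assume that crowding hurts, and that every agent takes some notice of it:
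\begin{equation}\label{cong}
\eta_i\ge\eta>0\quad\text{and}\quad\kappa^t_{ab}(x)\ge1/K\qquad\text{for all }i,t,x\text{ and all distinct }a,b\in\cA_i .
\end{equation}
The condition on $\kappa$ involves pairs of actions only, and does not require a potential. It holds in every congestion game with $c_r'\ge1/K$.

Let $\phi(t)$ be the fraction of agents with $a_i(t+1)\ne a_i(t)$, so that $|x(t+1)-x(t)|\le2\phi(t)$. The volatility per agent is
\[
v(t)=N\,\E_t|x(t)-\E_tx(t)|^2=\frac1N\sum_i\big(1-|\pi_i(t)|^2\big).
\]
The regret of agent $i$ is
\[
\mathrm{Reg}_i(T)=\max_{b\in\cA_i}\sum_{t<T}\Big[u_b^t\Big(x(t)+\frac{e_b-e_{a_i(t)}}N\Big)-u^t_{a_i(t)}(x(t))\Big].
\]
In a congestion game, let $x^*$ minimize $\sum_r\int_0^{\lambda_r(x)}c_r$ over all $x=N^{-1}\sum_if_i$, with $f_i$ a probability on $\cA_i$. Then $\lambda^*=\lambda(x^*)$ is the vector of Wardrop equilibrium loads.

\begin{theorem}\label{transient}
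Assume (\ref{cong}), and let $\mathcal E(T)=\eta^{-1}(N+TN^{-\gamma})\log N$. The following hold for every $T\ge1$.
\begin{enumerate}
\item[(i)] For all priors and all $t_0$, $\ \sum_{t=t_0}^{t_0+T-1}\E[v(t)+\phi(t)]\le C\mathcal E(T)$.
\item[(ii)] If $|U_i(0)|\le K$ for all $i$, then $N^{-1}\sum_i\E\,\mathrm{Reg}_i(T)\le C\mathcal E(T)$.
\item[(iii)] If, in addition, the game is a fixed congestion game with $c_r'\ge1/K$, then
\[
\sum_{t<T}\E\,|\lambda(x(t))-\lambda^*|^2\le C\mathcal E(T).
\]
\end{enumerate}
\end{theorem}

For fixed $\eta$ we have $\mathcal E(T)/T\to0$ as soon as $N\to\infty$ and $T/(N\log N)\to\infty$. There is no upper limit on $T$.

The steps from (i) to (ii) and (iii) are standard. They are a variance bound on regret (Cesa-Bianchi et al., 2007) and the link between regret and Wardrop equilibrium (Blum et al., 2006).

\begin{proof}
(i) Since $1-|\pi|^2=2\sum_{a<b}\pi_a\pi_b$, assumption (\ref{cong}) gives $\cD(t)\ge c\,\eta\,v(t)\ge0$. Cover the period by windows of length $\lfloor N^{1+\gamma}\rfloor$. By Theorem~\ref{budget}, each contributes at most $CN\log N$ to $\sum_t\E\cD(t)$. This gives the bound on $v$.

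In one round each score changes by at most $K$, so $\pi_{i,b}(t+1)\le e^{2K^2}\pi_{i,b}(t)$. Given $\cF_t$, agent $i$ therefore switches with probability at most $e^{2K^2}\sum_{a\ne b}\pi_{i,a}(t)\pi_{i,b}(t)$. Hence $\E_t\phi(t)\le Cv(t)$.

(ii) Let $\psi_i(U)=\Gamma_i^{-1}\log\sum_{a\in\cA_i}e^{\Gamma_iU_a}$. Its gradient is $p_i$. Its Hessian is positive semidefinite with trace $\Gamma_i(1-|p_i|^2)$, and this trace changes by at most a constant factor along one step. So
\[
\psi_i(U_i(t+1))-\psi_i(U_i(t))\le\pi_i(t)\cdot u^t(x(t))+C(1-|\pi_i(t)|^2)+C/N .
\]
Resampling $a_i(t)$ as in Lemma~\ref{split} shows that
\[
\E_t[\pi_i(t)\cdot u^t(x(t))]=\E_tu^t_{a_i(t)}(x(t))+O(1/N).
\]
Moreover $0\le\psi_i(U)-\max_{b\in\cA_i}U_b\le C$, and the increment of $U_{i,b}$ differs by $O(1/N)$ from the counterfactual payoff of $b$ in the regret. Summing over rounds and agents,
\begin{equation}\label{reg}
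\frac1N\sum_i\E\,\mathrm{Reg}_i(T)\le\E\,\Omega(0)+C\Big(1+\frac TN+\sum_{t<T}\E v(t)\Big),
\end{equation}
where $\Omega(t)=N^{-1}\sum_i\max_{a,b\in\cA_i}|U_{i,a}(t)-U_{i,b}(t)|$. Now apply (i).

(iii) Write $x^*=N^{-1}\sum_if_i^*$, and bound the maximum in $\mathrm{Reg}_i$ from below by the average under $f^*_i$. This gives
\[
\frac1N\sum_i\mathrm{Reg}_i(T)\ge\sum_{t<T}(x^*-x(t))\cdot u(x(t))-CT/N .
\]
The first order condition at $x^*$ reads $(x^*-x)\cdot u(x^*)\ge0$ for feasible $x$. Writing $\lambda=\lambda(x)$, we get
\[
(x^*-x)\cdot u(x)\ge\sum_r(\lambda_r-\lambda_r^*)\big(c_r(\lambda_r)-c_r(\lambda^*_r)\big)\ge|\lambda-\lambda^*|^2/K .
\]
Combine this with (\ref{reg}). The argument can be started at any time $t_0$, and yields
\begin{equation}\label{window}
\sum_{t=t_0}^{t_0+T-1}\E|\lambda(x(t))-\lambda^*|^2\le C\Big(\E\,\Omega(t_0)+1+\frac TN+\sum_{t=t_0}^{t_0+T-1}\E v(t)\Big).
\end{equation}
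Take $t_0=0$ and apply (i).
\end{proof}

In short, \emph{under (\ref{cong}), a population of identical agents follows the continuum map for a time of order $N\log N$, but on much longer periods almost all agents repeat their action in almost all rounds.} The limits of many agents and of long times do not commute when the continuum map keeps oscillating.

\section{Lifetime of the oscillations in the MG}

Consider the MG without information, with zero priors and common parameters $\Gamma>2$ and $\eta$. The variables $y_i=\Gamma(U_{i,+}-U_{i,-})/2$ obey
\begin{equation}\label{mg}
y_i(t+1)=y_i(t)-\frac\Gamma N\,[A(t)-\eta a_i(t)],\qquad \E_ta_i(t)=\tanh y_i(t).
\end{equation}
Let $m_*\in(0,1)$ solve $m=\tanh(\Gamma m/2)$, and put $y_*=\Gamma m_*/2$. In this section constants may depend on $\Gamma$ and $\eta$.

\begin{theorem}\label{cutoff}
Fix $\Gamma>2$ and $\eta\in(0,1]$, start from zero priors, and let
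\[
T_N=\frac{N\log N}{2\eta\Gamma(1-m_*^2)} .
\]
For every $\theta>0$,
\begin{equation}\label{life}
\lim_{N\to\infty}\frac1{T_N}\sum_{t<\theta T_N}\frac{\E A(t)^2}{N^2}=m_*^2\min(\theta,1).
\end{equation}
If instead $\eta=0$, the maximum of $\big||A(t)|/N-m_*\big|$ over $2\log^2N\le t\le\exp(N^{1/6})$ tends to zero in probability.
\end{theorem}

\begin{proof}
Let $\bar y=N^{-1}\sum_iy_i$, $\omega=\max_{i,j}|y_i-y_j|$ and $h(y)=\Gamma\tanh y-y$. By (\ref{mg}),
\begin{equation}\label{mean}
\bar y(t+1)=-h(\bar y(t))+g_t+O(\omega(t)+1/N),\qquad g_t=-\frac\Gamma N\,[A(t)-\E_tA(t)].
\end{equation}
By Hoeffding's inequality, with probability tending to one $|g_t|\le N^{-2/5}$ for all $t\le\exp(N^{1/6})$.

\medskip\noindent\emph{The deterministic map.}\footnote{The attraction of this cycle is known; see Theorem 3.6 in Chotibut et al.\ (2020). We need a form which tolerates small errors.}
The function $h$ is odd, strictly concave on $[0,\infty)$, and has $h'(0)=\Gamma-1>1$. Let $y_0$ be its positive zero. On $(0,y_0)$ we have $0<h(y)<\Gamma\tanh y_0=y_0$. Choose $y_1$ strictly between $\max_{[0,y_0]}h$ and $y_0$. For small $c,\varrho>0$, we have $h(y)\ge(1+2\varrho)y$ on $[0,c]$, and $h$ maps $I=[c,y_1]$ into its interior.

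There is no orbit of least period two in $I$, since $h(y)=y'$ and $h(y')=y$ imply $\Gamma\tanh y=y+y'=\Gamma\tanh y'$. A theorem of Coppel (1955) states that, for a continuous map of a compact interval into itself with no such orbit, every orbit converges to a fixed point. The only fixed point in $I$ is $y_*$, and $h'(y_*)=\Gamma(1-m_*^2)-1$ lies in $(-1,1)$. By compactness the convergence is uniform on $I$.

Consequently, for each $\varepsilon>0$ there is an $n$ with the following property. Any sequence which starts in $I$, and follows $h$ with small enough errors, stays within $\varepsilon$ of $y_*$ from step $n$ on.

\medskip\noindent\emph{Leaving the origin.}
Up to time $t_1=\log^2N$ we have $\omega=O(t_1/N)=o(N^{-1/2})$. Fix $L\ge1$. Whenever $|\bar y(t)|\le L/\sqrt N$, the Berry--Esseen theorem and (\ref{mean}) give $|\bar y(t+1)|>L/\sqrt N$ with conditional probability at least $c_L>0$. So this level is crossed before $t_1/2$, with probability tending to one.

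Whenever $L/\sqrt N<|\bar y(t)|\le c$, Chebyshev's inequality bounds the conditional probability of $|\bar y(t+1)|<(1+\varrho)|\bar y(t)|$ by $C/(N\bar y(t)^2)$. Along a geometrically growing sequence these bounds add up to at most $C/L^2$, and such a sequence passes $c$ within $O(\log N)$ steps. Since $L$ is arbitrary, $|\bar y|$ exceeds $c$ before $t_1$ with probability tending to one. By (\ref{mean}) and the choice of $y_1$, its first value above $c$ lies in $I$.

If $\eta=0$ then $\omega=0$ at all times, and the last assertion of the theorem follows.

\medskip\noindent\emph{Before $T_N$.}
Let $\eta>0$, and fix $\theta<1$ and $\varepsilon>0$. Let $\tau$ be the first time at which $\omega>1/\log N$. By the two previous steps, with probability tending to one all $y_i(t)$ have the same sign and satisfy $\big||y_i(t)|-y_*\big|\le2\varepsilon$ for $t_1+n\le t<\min(\tau,T_N)$. At those times the slope of $\tanh$ between any two of them is at most $1-m_*^2+2\varepsilon$. At earlier times it is at most one.

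The difference $y_i-y_j$ has increments $O(1/N)$, with conditional mean $\eta\Gamma(\tanh y_i-\tanh y_j)/N$. As in Proposition~\ref{early}, the inequalities of Azuma and Gronwall give, with probability tending to one,
\[
\omega(t)\le CN^{-1/2}\log^2N\,\exp\{\eta\Gamma(1-m_*^2+2\varepsilon)\,t/N\}\qquad\text{for all }t\le\min(\tau,\theta T_N).
\]
For small $\varepsilon$ the right side is below a negative power of $N$. Hence $\tau>\theta T_N$.

Since $\varepsilon$ is arbitrary, we conclude that
\[
\frac{|A(t)|}N\to m_*,\qquad \cD(t)=\frac{\eta\Gamma}N\sum_i\big(1-\tanh^2y_i(t)\big)\to\eta\Gamma(1-m_*^2)
\]
in probability, uniformly on $[2t_1,\theta T_N]$. Both quantities are bounded. This proves (\ref{life}) for $\theta<1$, and shows that
\begin{equation}\label{spent}
\sum_{t<\theta T_N}\E\cD(t)=\big(\theta+o(1)\big)\,\tfrac12N\log N .
\end{equation}

\medskip\noindent\emph{After $T_N$.}
Fix $\theta<1\le\theta'$. Theorem~\ref{budget} with $\nu=1$ gives
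\[
\sum_{t<\theta'T_N}\E\cD(t)\le\tfrac12N\log N+O(N\log\log N).
\]
Here $\cD=2\eta\Gamma v$. Subtracting (\ref{spent}) leaves
\[
\sum_{\theta T_N\le t<\theta'T_N}\E v(t)\le C\big(1-\theta+o(1)\big)T_N .
\]
At $t_0=\lfloor\theta T_N\rfloor$, the quantity $\Omega(t_0)$ is bounded by a constant with probability tending to one, and is always $O(t_0)$. So $\E\,\Omega(t_0)=o(T_N)$. In this game $|\lambda-\lambda^*|^2=A^2/(2N^2)$, and (\ref{window}) gives
\[
\sum_{\theta T_N\le t<\theta'T_N}\frac{\E A(t)^2}{N^2}\le C\big(1-\theta+o(1)\big)T_N .
\]
Let $N\to\infty$ and then $\theta\uparrow1$. This proves (\ref{life}) for $\theta'$.
\end{proof}

Equation (\ref{spent}) shows that the factor $1/2$ in (\ref{main}) cannot be lowered. The oscillation spends the budget at a constant rate, and it ends when the budget is exhausted.

The learning rate keeps an important role. For large $\Gamma$ we have $1-m_*^2\sim4e^{-\Gamma}$, so the coefficient of $N\log N$ in $T_N$ grows like $e^\Gamma/(8\eta\Gamma)$. Very reactive agents act almost in unison, and so they acquire different experiences only slowly.

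\section{Conclusion}

The two causes of excess volatility identified by Marsili and Challet have different standing. In smooth large games with strict congestion, fast learning can start collective oscillations or chaos. If all agents account for a fixed positive part of their impact, however, these vanish on average over periods much longer than $N\log N$. The correction responsible is of order $1/N$ per round, and is absent from models with a continuum of agents.

Our results have three limits. They concern expected time averages, and leave a residual $N^{-\gamma}\log N$ whose exponent we have not optimized; in particular they do not give convergence to an exact Nash equilibrium. The number of actions is fixed, which excludes the MG with $P$ proportional to $N$. Finally, agents neither forget nor leave the market. The lifetime found here suggests that turnover or forgetting on a time scale shorter than $N$ rounds could keep a market turbulent, even if its agents are not price takers.

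\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\small
\item Arthur, W. B. (1994). Inductive reasoning and bounded rationality. \emph{Amer. Econ. Rev.} 84, 406.
\item Bielawski, J., Chotibut, T., Falniowski, F., Misiurewicz, M. and Piliouras, G. (2025). Heterogeneity, reinforcement learning, and chaos in population games. \emph{Proc. Natl. Acad. Sci. USA} 122.
\item Blum, A., Even-Dar, E. and Ligett, K. (2006). Routing without regret. \emph{Proc. PODC}.
\item Cavagna, A., Garrahan, J. P., Giardina, I. and Sherrington, D. (1999). Thermal model for adaptive competition in a market. \emph{Phys. Rev. Lett.} 83, 4429.
\item Cesa-Bianchi, N., Mansour, Y. and Stoltz, G. (2007). Improved second-order bounds for prediction with expert advice. \emph{Machine Learning} 66, 321.
\item Challet, D. and Zhang, Y.-C. (1997). Emergence of cooperation and organization in an evolutionary game. \emph{Physica A} 246, 407.
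\item Cheung, Y. K. and Piliouras, G. (2019). Vortices instead of equilibria in minmax optimization. \emph{Proc. COLT}.
\item Chotibut, T., Falniowski, F., Misiurewicz, M. and Piliouras, G. (2020). The route to chaos in routing games: when is price of anarchy too optimistic? \emph{Proc. NeurIPS}; arXiv:1906.02486.
\item Coppel, W. A. (1955). The solution of equations by iteration. \emph{Proc. Cambridge Philos. Soc.} 51, 41.
\item d'Andrea, M., Gensbittel, F. and Renault, J. (2024). Games played by exponential weights algorithms. arXiv:2407.06676.
\item Duffy, J. and Hopkins, E. (2005). Learning, information, and sorting in market entry games. \emph{Games Econ. Behav.} 51, 31.
\item H\'eliou, A., Cohen, J. and Mertikopoulos, P. (2017). Learning with bandit feedback in potential games. \emph{Proc. NeurIPS}.
\item Kleinberg, R., Piliouras, G. and Tardos, \'E. (2009). Multiplicative updates outperform generic no-regret learning in congestion games. \emph{Proc. STOC}.
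\item Lattimore, T. and Szepesv\'ari, C. (2020). \emph{Bandit Algorithms}. Cambridge University Press.
\item Marsili, M. and Challet, D. (2000). Trading behavior and excess volatility in toy markets. arXiv:cond-mat/0004376.
\item Marsili, M., Challet, D. and Zecchina, R. (2000). Exact solution of a modified El Farol's bar problem: efficiency and the role of market impact. \emph{Physica A} 280, 522.
\item Nair, G. N. and Evans, R. J. (2004). Stabilizability of stochastic linear systems with finite feedback data rates. \emph{SIAM J. Control Optim.} 43, 413.
\item Palaiopanos, G., Panageas, I. and Piliouras, G. (2017). Multiplicative weights update with constant step-size in congestion games: convergence, limit cycles and chaos. arXiv:1703.01138.
\item Perepelitsa, M. (2015). The time scales of the aggregate learning and sorting in market entry games with large number of players. arXiv:1507.05376.
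\item Piliouras, G., Gemp, I., Liu, S. and Marris, L. (2026). Paradoxes of game theoretic equilibria and price of anarchy. arXiv:2607.11752.
\item Pisier, G. (1981). Remarques sur un r\'esultat non publi\'e de B. Maurey. \emph{S\'eminaire d'Analyse Fonctionnelle} 1980--81, expos\'e 5.
\end{list}

\end{document}
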